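# A SUPERLINEARLY CONVERGENT AUGMENTED LAGRANGIAN ALGORITHM WITH A NONVANISHING PENALTY PARAMETER FOR PROBLEMS WITH NONCRITICAL OR CALM MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmented Lagrangian algorithm is proposed for problems with $m$ equality constraints and simple bounds. Its multiplier estimates are fitted to function values, and each outer iteration requires at most $4m$ approximate stationary points of the augmented Lagrangian. Provided that these points and their first-order multiplier estimates are bounded, it is proved in two situations that the penalty parameter stays away from zero while the Kuhn–Tucker residual converges R-superlinearly. In the first, there is a single feasible limit point, the second derivatives are Lipschitz continuous, and the limiting multipliers are noncritical. In the second, the data are semialgebraic or analytic, the feasible limit points share one objective value, and the multiplier is calm under changes in the right-hand sides of the constraints. The first allows nonunique multipliers, the second allows nonisolated solutions, and neither requires strict complementary slackness.

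**Key words.** augmented Lagrangian, penalty parameter, superlinear convergence, degeneracy, simple bounds

**AMS(MOS) subject classifications.** 65K05, 90C30

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in B=\{x\in R^n\mid x\ge 0\},\tag{1.1}$$

where $c$ has $m\ge1$ components. Other sets $B$ are discussed in § 7. Our standing assumption is the following.

(AS1) The functions $f$ and $c$ are continuously differentiable on an open set containing $B$.

The method of Hestenes (1969) and Powell (1969) replaces (1.1) by a sequence of subproblems involving the augmented Lagrangian

$$\Phi(x,\lambda,S,\mu)=f(x)+\lambda^Tc(x)+\frac1{2\mu}c(x)^TSc(x).\tag{1.2}$$

Here $S$ is a positive diagonal scaling matrix and $\mu>0$ is the penalty parameter. The bounds are kept as explicit constraints. Since the subproblems become ill-conditioned as $\mu$ approaches zero, one would like to reduce $\mu$ only finitely often.

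Conn, Gould, and Toint (1991), hereafter CGT, gave globally convergent algorithms with this property. Their Theorem 5.3 bounds $\mu$ away from zero when the iterates have a single limit point, the second derivatives are Lipschitz continuous, and a family of Kuhn–Tucker matrices is nonsingular. The last condition entails linear independence of the active constraint gradients. Their Theorem 5.5 then gives an R-linear rate.

Much has since been done to weaken these hypotheses. For global convergence, see Andreani et al. (2008), Andreani et al. (2026), and Birgin, De Marchi, and Mehlitz (2026). Birgin, Fernández, and Martínez (2012) relax the conditions under which the penalty parameter is controlled. Fernández and Solodov (2012) need no constraint qualification near a multiplier that satisfies second-order sufficiency, and Hang and Sarabi (2021) extend this to composite problems. Izmailov, Kurennoy, and Solodov (2015) treat noncritical multipliers for equality constraints, and Kanzow and Steck (2018) work from a primal-dual error bound. In these local analyses the rate at a fixed $\mu$ is linear, and a superlinear rate is obtained by letting $\mu$ tend to zero.

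Superlinear convergence at a fixed $\mu$ is classical for Newton and quasi-Newton multiplier updates on regular problems with a smooth dual function (Tapia (1977), Bertsekas (1982)). Chen, Zhu, and Zhao (2021) dispense with strict complementary slackness, but use second derivatives, linear independence, and strong second-order sufficiency. There are also fast Newton-type methods for degenerate Kuhn–Tucker systems (Izmailov and Solodov (2012), Facchinei, Fischer, and Herrich (2014)). These solve different subproblems and rely on a Lipschitzian primal-dual error bound.

We show that a multiplier method can have a nonvanishing penalty parameter and a superlinear rate together, on a larger class of problems than that of CGT, without using any derivative in the multiplier update. Our algorithm tightens the feasibility tolerance superlinearly and reduces $\mu$ whenever the tolerance is missed. Assuming that the subproblem solutions and their multiplier estimates are bounded, Theorems 5.2 and 5.3 show that it is missed only finitely often in either of two cases.

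(i) There is one feasible limit point, the second derivatives are Lipschitz continuous, and the limiting multipliers are noncritical. They need not be unique. The outer iterates can then be made to converge R-quadratically.

(ii) The data are semialgebraic or analytic, the feasible limit points have a common objective value, and the multiplier satisfies the calmness condition (5.1). Second derivatives need not exist, and the limit points may form a continuum.

Case (i) includes every solution covered by CGT's Theorem 5.3. At a regular isolated minimizer of a twice continuously differentiable semialgebraic or analytic problem, the calmness in case (ii) is necessary for their conclusion to hold for all runs and admissible parameters (Proposition 6.1). The price of the improvement is that an outer iteration may involve up to $4m$ subproblems, and our hypotheses refer to the solutions of all of them. The rate remains superlinear when every subproblem is counted.

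The main difficulty is that the dual function need not be differentiable near the solution, even under the hypotheses of CGT (see § 6). We therefore make no attempt to estimate its curvature. Formally, $-\lambda$ is the gradient of the optimal value with respect to the right-hand sides of the constraints, and the trapezoidal rule gives

$$f(x)+\tfrac12(\lambda+\lambda^*)^Tc(x)\approx f(x^*)\tag{1.3}$$

whenever $x$ is stationary for the Lagrangian with multiplier $\lambda$. This relation is linear in the unknowns $\lambda^*$ and $f(x^*)$, and it has the same form whichever bounds are active. We fit $\lambda^*$ to it by least squares.

Several ingredients have precedents. Jacobson and Oksman (1972) locate the minimizer of a homogeneous function from the linear equations given by Euler's identity, and (1.3) is an identity of that kind for the dual function. Charisopoulos and Davis (2024) obtain superlinear convergence for sharp semismooth problems with known optimal value by accumulating one linear equation per evaluation. Our determinant argument is familiar from recursive least squares (see Lai and Wei (1982)), and our use of curves is modelled on Bolte, Daniilidis, and Lewis (2009).

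Notation is collected in § 2 and the algorithm is stated in § 3. We check in § 4 that global convergence is retained, and prove the main results in § 5. Examples and the necessity result appear in § 6, and § 7 contains extensions and limitations.

## 2. Notation

All norms are Euclidean. The Jacobian of $c$ is $A(x)$, and $g_L$ and $H_L$ are the gradient and Hessian with respect to $x$ of

$$L(x,\lambda)=f(x)+\lambda^Tc(x).$$

With $P[\cdot]$ denoting projection onto $B$, we put

$$P(x,v)=x-P[x-v]=\min(x,v),\qquad r(x,\lambda)=\|P(x,g_L(x,\lambda))\|.\tag{2.1}$$

Thus $(x,\lambda)\in B\times R^m$ is a Kuhn–Tucker pair if and only if $c(x)=0$ and $r(x,\lambda)=0$. Note that

$$\nabla_x\Phi(x,y,S,\mu)=g_L(x,y+Sc(x)/\mu).\tag{2.2}$$

Given $x\in B$ and $z=g_L(x,\lambda)$, we follow CGT in calling an index $i$ *dominated* if $x_i\le z_i$ and *floating* otherwise. The two index sets are denoted by $D$ and $F$. Then

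$$\|x_D\|\le r(x,\lambda),\qquad \|z_F\|\le r(x,\lambda),\qquad z_D\ge0.\tag{2.3}$$

Let $(x^*,\lambda^*)$ be a Kuhn–Tucker pair near which the data are twice continuously differentiable, and let $z^*=g_L(x^*,\lambda^*)$. The multiplier $\lambda^*$ is *noncritical* if every solution $(v,\zeta,u)$ of

$$\begin{gathered}A(x^*)v=0,\qquad u=H_L(x^*,\lambda^*)v+A(x^*)^T\zeta,\\ u_i=0\ \text{ if }x_i^*>0,\qquad v_i=0\ \text{ if }z_i^*>0,\qquad \min(v_i,u_i)=0\ \text{ if }x_i^*=z_i^*=0\end{gathered}\tag{2.4}$$

has $v=0$. This is weaker than second-order sufficiency. The next lemma is known (see Izmailov and Solodov (2012)), and we include its short proof.

**LEMMA 2.1.** *If $\lambda^*$ is noncritical, then $\|x-x^*\|=O(\|c(x)\|+r(x,\lambda))$ for $(x,\lambda)\in B\times R^m$ near $(x^*,\lambda^*)$.*

*Proof.* Otherwise there are pairs $(x^j,\lambda^j)\to(x^*,\lambda^*)$ with $\delta_j=\|x^j-x^*\|>0$ and $\|c(x^j)\|+r(x^j,\lambda^j)=o(\delta_j)$. We may suppose that $D$ and $F$ are fixed and that $(x^j-x^*)/\delta_j\to v\ne0$. Then $A(x^*)v=0$, and $v_i\ge0$ when $x_i^*=0$. By (2.3), $x_D^*=v_D=0$ and $z_F^*=0$.

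With $\zeta^j=(\lambda^j-\lambda^*)/\delta_j$, we have

$$g_L(x^j,\lambda^j)=z^*+\delta_j\big(H_L(x^*,\lambda^*)v+A(x^*)^T\zeta^j\big)+o(\delta_j).$$

The components of the bracketed vector therefore tend to zero on $F$, and have nonnegative lower limits on $D_0=\{i\in D\mid z_i^*=0\}$. The right-hand sides for which a given linear system of equations and inequalities is solvable form a closed set. Hence there is a $\zeta$ for which $u_F=0$ and $u_{D_0}\ge0$. This gives a solution of (2.4) with $v\neq0$, a contradiction. □

We use the lemma of Hoffman (1952): the distance to the solution set of a consistent linear system of equations and inequalities is at most a constant times the violation of that system.

We also use three properties of globally subanalytic sets and functions, called subanalytic below (Bierstone and Milman (1988), van den Dries and Miller (1996)). The class contains semialgebraic functions and the restrictions of analytic functions to compact semialgebraic sets. It is closed under algebraic operations, composition, differentiation, and the formation of distance functions.

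(S1) A point in the closure of a subanalytic set is the endpoint $w(0)$ of a continuous subanalytic curve $w(t)$ that lies in the set for $t>0$.

(S2) A continuous subanalytic vector function $u(t)$ with $u(0)=0$ is differentiable for small $t>0$. Unless it vanishes for all small $t$, there are $a>0$ and $u_0\ne0$ with $u(t)=t^a(u_0+o(1))$ and $t\dot u(t)=at^a(u_0+o(1))$.

(S3) If $\phi$ and $\psi$ are continuous subanalytic functions on a compact set, and $\phi$ vanishes wherever $\psi$ does, then $|\phi|\le C|\psi|^\sigma$ for some $C,\sigma>0$.

## 3. Statement of the algorithm

Fix $\nu>0$ and $\gamma\in(0,1)$. For given $S$, $\mu$, and $\omega>0$, to *solve at* $y\in R^m$ means the following. Project $y$ onto the ball of radius $\nu\mu^{-\gamma}$ about the origin to obtain $\tilde y$, find $x\in B$ with

$$\|P(x,\nabla_x\Phi(x,\tilde y,S,\mu))\|\le\omega,\tag{3.1}$$

and form the first-order estimate

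$$\lambda=\tilde y+Sc(x)/\mu.\tag{3.2}$$

We call $x$ a *trial point* and $(x,\lambda)$ a *trial pair*. By (2.2), $r(x,\lambda)\le\omega$. As in CGT, we suppose that a point satisfying (3.1) can always be found. Any such point is allowed, whether or not it is a minimizer or close to its predecessor.

**ALGORITHM A.**

**Step 0 [Initialization].** Choose $\lambda^{(0)}$, constants $\mu^{(0)},\tau,\alpha,s\in(0,1)$, and a function $\theta(\cdot)$ with values in $(0,1]$. Set $\eta^{(0)}=(\mu^{(0)})^\alpha$ and $k=0$.

**Step 1 [Inner iterations].** Choose a diagonal matrix $S=S^{(k)}$ with diagonal entries in $[s,1/s]$. Write

$$\mu=\mu^{(k)},\quad\eta=\eta^{(k)},\quad\theta=\theta(\mu),\quad\omega=\eta^{3/\theta},\quad\varepsilon=\eta^{1/(1+\theta)},\quad y_1=\lambda^{(k)}.$$

For $j=1,\dots,2m$, do the following.

(a) Solve at $y_j$ to obtain $(x_j,\lambda_j)$, and put $c_j=c(x_j)$.

(b) Solve at $\lambda_j$ to obtain $(x_j',\lambda_j')$, and put $c_j'=c(x_j')$.

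(c) Set

$$a_j=c_j-c_j',\qquad b_j=2\big(f(x_j')-f(x_j)\big)+\lambda_j'^Tc_j'-\lambda_j^Tc_j,\tag{3.3}$$

and let $y_{j+1}$ minimize

$$Q_j(y)=\frac{\|y-y_1\|^2}{\varepsilon^2}+\sum_{i=1}^j\left(\frac{a_i^Ty-b_i}{\varepsilon^\theta\|c_i\|^2}\right)^2.\tag{3.4}$$

Leave the loop as soon as a trial point satisfies

$$\|c(x)\|\le\eta.\tag{3.5}$$

Denote the last trial pair by $(x^{(k)},\lambda^{(k+1)})$. If it satisfies (3.5), go to step 2. Otherwise go to step 3.

**Step 2 [Tighten the tolerance].** Set $\mu^{(k+1)}=\mu$ and $\eta^{(k+1)}=\eta^{1+\theta}$. Increase $k$ by one and return to step 1.

**Step 3 [Reduce the penalty parameter].** Set $\mu^{(k+1)}=\tau\mu$ and $\eta^{(k+1)}=(\mu^{(k+1)})^\alpha$. Increase $k$ by one and return to step 1.

The subscripts in step 1 number the trials, not components. The weights in (3.4) are well defined because $\|c_i\|>\eta$ whenever (c) is reached. We omit a stopping test, so that all sequences are infinite.

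The division into steps 2 and 3 and the growing bound on the multipliers are taken from Algorithm 2 of CGT. The new features are the fit (3.4) and the tolerances. The equation $a_j^Ty=b_j$ is obtained by writing (1.3) at two consecutive trial pairs and subtracting, which eliminates the unknown optimal value. We have in mind the choice $\theta\equiv1$ for case (i) of the introduction, and a choice such as $\theta(\mu)=1/(1+|\log\mu|)$, which serves for both cases.

## 4. Global convergence analysis

The arguments of this section are standard. We consider points $x^*\in B$ at which

$$A(x^*)^T\zeta\ge0\ \text{ and }\ x^{*T}A(x^*)^T\zeta=0\quad\text{imply}\quad\zeta=0.\tag{4.1}$$

At a feasible point this is the Mangasarian–Fromovitz condition. It holds under the assumption of CGT's Theorem 4.4, namely that the columns of $A(x^*)$ corresponding to positive variables have rank $m$.

**LEMMA 4.1.** *Suppose that* (AS1) *holds.*

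(i) *The residual $r$ tends to zero along the sequence of all trial pairs.*

(ii) *If $\mu^{(k)}\to0$, then $c(x)\to0$ along every subsequence of trial pairs $(x,\lambda)$ on which $\lambda$ is bounded. Otherwise, $c(x^{(k)})\to0$.*

(iii) *If $x^j\in B$, $x^j\to x^*$, $r(x^j,\lambda^j)\to0$, and* (4.1) *holds, then $\{\lambda^j\}$ is bounded.*

*Proof.* If $\mu^{(k)}\to0$, then $\eta^{(k)}\le(\mu^{(k)})^\alpha\to0$, and (3.2) gives $s\|c(x)\|\le\mu\|\lambda\|+\nu\mu^{1-\gamma}$. Otherwise step 2 is eventually always taken with a fixed $\theta$, and $\|c(x^{(k)})\|\le\eta^{(k)}\to0$. Since $\omega\le\eta$, this proves (i) and (ii).

In (iii), every component of $g_L(x^j,\lambda^j)$ is at least $-r(x^j,\lambda^j)$, and those with $x_i^*>0$ tend to zero. If $\|\lambda^j\|\to\infty$ on a subsequence, a limit point of $\lambda^j/\|\lambda^j\|$ on that subsequence violates (4.1). □

**THEOREM 4.2.** *Suppose that* (AS1) *holds and that $x^{(k)}\to x^*$ for $k\in K$, where $x^*$ satisfies* (4.1). *Then $x^*$ is a Kuhn–Tucker point. The estimates $\lambda^{(k+1)}$, $k\in K$, are bounded, and their limit points are Lagrange multipliers for $x^*$.*

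*Proof.* Parts (i) and (iii) of Lemma 4.1 give boundedness, and part (ii) gives $c(x^*)=0$. The rest follows from the continuity of $r$. □

## 5. Asymptotic convergence analysis

We make the following assumption.

(AS2) The sequence of all trial pairs is bounded.

By Lemma 4.1, it is enough that the trial points be bounded and that (4.1) hold at their limit points. Let $Z$ be the set of limit points $(x,\lambda)$ of the trial pairs for which $c(x)=0$. The same lemma shows that $Z$ is a nonempty compact set of Kuhn–Tucker pairs. We require *one* of the following two assumptions.

(AS3) All pairs in $Z$ have the same first component $x^*$, and their multipliers are noncritical. The functions $f$ and $c$ have Lipschitz continuous second derivatives near $x^*$.

(AS4) The function $f$ and each component of $c$ are semialgebraic or real analytic, and $f$ takes a single value $f^*$ on $Z$. There are a vector $\lambda^*$ and a constant $\kappa_0$ such that

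$$\|\lambda-\lambda^*\|\le\kappa_0\|c(x)\|\tag{5.1}$$

for all $(x,\lambda)\in B\times R^m$ near $Z$ with $r(x,\lambda)=0$.

The pairs in (5.1) are the Kuhn–Tucker pairs of the problems with constraints $c(x)=u$. The condition says that their multipliers differ from $\lambda^*$ by $O(\|u\|)$. It does not restrict how $x$ depends on $u$.

Under (AS3), let $\Lambda$ be the polyhedron of all multipliers for $x^*$ and let $f^*=f(x^*)$. Under (AS4), let $\Lambda=\{\lambda^*\}$. The next lemma gives the estimates on which the main theorem rests; (5.4) is the precise form of (1.3).

**LEMMA 5.1.** *Suppose that* (AS1), (AS2), *and either* (AS3) *or* (AS4) *hold. There are constants $\kappa\geq1$ and $\theta_*\in(0,1]$, a neighbourhood $W$ of $Z$ in $B\times R^m$, and a finite family of nonempty polyhedra contained in $\Lambda$ with the following property. For each $(x,\lambda)\in W$ there is a member $M(x,\lambda)$ of the family such that, with $c=c(x)$ and $r=r(x,\lambda)$,*

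$$\operatorname{dist}(\lambda,M(x,\lambda))\le\kappa(\|c\|+r^{\theta_*}),\tag{5.2}$$

$$|L(x,\lambda)-f^*|\le\kappa(\|c\|^2+r^{\theta_*}),\tag{5.3}$$

*and, for all $y\in M(x,\lambda)$ with $\|y-\lambda\|\le1$,*

$$\big|f(x)+\tfrac12(\lambda+y)^Tc-f^*\big|\le\kappa\Big(\|c\|^2\big(\|c\|+\|\lambda-y\|\big)^{\theta_*}+r^{\theta_*}\Big).\tag{5.4}$$

*Moreover, if $\lambda=y+Sc/\mu$ for some $y\in R^m$, some $S$ allowed in step 1, and some $\mu\in(0,1/\kappa]$, then*

$$\|c\|\le\kappa\big(\mu\operatorname{dist}(y,\Lambda)+r^{\theta_*}\big).\tag{5.5}$$

*Under* (AS3) *we may take $\theta_*=1$.*

*Proof.* We take $W$ bounded and shrink it as necessary. Both $c$ and $r$ vanish on $Z$, so they may be assumed small on $W$.

*Suppose first that* (AS3) *holds.* Write $d=x-x^*$, $z=g_L(x,\lambda)$, and $z(y)=g_L(x^*,y)$. Lemma 2.1 and the compactness of $Z$ give

$$\|d\|=O(\|c\|+r)\quad\text{on }W.\tag{5.6}$$

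With $D$ and $F$ the dominated and floating sets of $(x,\lambda)$, define

$$M(x,\lambda)=\{y\mid z(y)_F=0,\ z(y)_D\ge0\}.$$

If a partition $(D,F)$ occurs arbitrarily close to $Z$, passing to the limit in (2.3) shows that $x_D^*=0$ and that this polyhedron is nonempty. It is then contained in $\Lambda$. We choose $W$ so that no other partition occurs. Since $z(\lambda)=z+O(\|d\|)$, inequality (5.2) follows from (2.3), (5.6), and Hoffman's lemma.

Let $y\in M(x,\lambda)$ with $\|y-\lambda\|\le1$. Expanding about $x$ and about $x^*$, respectively, we obtain

$$\begin{aligned}L(x,\lambda)-f^*&=z^Td-\tfrac12d^TH_L(x^*,\lambda)d+O(\|d\|^3),\\ L(x,y)-f^*&=z(y)^Td+\tfrac12d^TH_L(x^*,y)d+O(\|d\|^3).\end{aligned}\tag{5.7}$$

Both linear terms are $O(r)$, because $d_D=x_D=O(r)$, $z_F=O(r)$, and $z(y)_F=0$. The first line and (5.6) give (5.3). The two Hessians differ by $O(\|\lambda-y\|)$, so the average of the two lines is

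$$f(x)+\tfrac12(\lambda+y)^Tc-f^*=O\big(r+\|d\|^2(\|d\|+\|\lambda-y\|)\big).$$

With (5.6), this gives (5.4).

Now let $\lambda=y+Sc/\mu$. Let $\lambda^\circ$ be the projection of $\lambda$ onto $M(x,\lambda)$, and $y^\circ$ that of $y$ onto $\Lambda$. Define $p$ by $p_F=d_F$ and $p_D=0$. Then $p^Tz(\lambda^\circ)=0$. Also $p^Tz(y^\circ)\ge0$, since $z(y^\circ)$ is nonnegative and is nonzero only where $x_i^*=0$, and there $p_i\ge0$. Hence

$$(A(x^*)p)^T(\lambda^\circ-y^\circ)=p^T\big(z(\lambda^\circ)-z(y^\circ)\big)\le0.\tag{5.8}$$

By Taylor's theorem, (5.6), and (5.2), we may write $A(x^*)p=c-h$ and $\mu(\lambda^\circ-y^\circ)=Sc-\mu e$, where

$$\|h\|=O(\|c\|^2+r),\qquad\|e\|\le\operatorname{dist}(y,\Lambda)+O(\|c\|+r).$$

Thus (5.8) implies

$$s\|c\|^2\le\|c\|\big(\mu\|e\|+\|h\|/s\big)+\mu\|h\|\|e\|,$$

and so $\|c\|=O(\|h\|+\mu\|e\|)$. For small $W$ and $\mu$, the terms $O(\|c\|^2)$ and $O(\mu\|c\|)$ can be absorbed on the left. This proves (5.5).

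*Suppose next that* (AS4) *holds.* Put $M(x,\lambda)=\{\lambda^*\}$. Take $W$ compact and semialgebraic, and so small that (5.1) holds on $G=\{(x,\lambda)\in W\mid r=0\}$. Define

$$e=\lambda-\lambda^*,\qquad E(x,\lambda)=f(x)+\tfrac12(\lambda+\lambda^*)^Tc(x)-f^*.$$

Consider a continuous subanalytic curve $(x(t),\lambda(t))$ in $G$ with $c(x(0))=0$. Since $r=0$, the point $x(t)$ minimizes the linear function with gradient $g_L(x(t),\lambda(t))$ over $B$. Therefore $g_L^T\dot x=0$ for small $t>0$. Equivalently $\dot f=-\lambda^T\dot c$, and so

$$\dot E=\tfrac12(\dot e^Tc-e^T\dot c).\tag{5.9}$$

If $c$ vanishes along the curve for small $t$, then $E$ is constant there. Otherwise, (S2) and (5.1) give $a>0$, $c_0\ne0$, and a possibly zero vector $e_0$ such that

$$(c,e)=t^a\big((c_0,e_0)+o(1)\big),\qquad t(\dot c,\dot e)=at^a\big((c_0,e_0)+o(1)\big).$$

The leading terms in (5.9) cancel, leaving $t\dot E=o(t^{2a})$. Integration gives

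$$E(t)-E(0)=o(\|c(x(t))\|^2).\tag{5.10}$$

We draw two conclusions. First, no point of $Z$ lies in the closure of the subset of $G$ on which $c=0$ and $E\ne0$. For otherwise (S1) would give a curve along which $E$ is constant, with $E(0)=0$ and $E(t)\ne0$. After shrinking $W$, we thus have $E=0$ at every point of $G$ with $c=0$.

Second, the function $|E|/\|c\|^2$, defined to be zero where $c=0$, is continuous on $G$. Indeed, if the set on which it exceeds some positive number accumulated at a point with $c=0$, then (S1) would give a curve contradicting (5.10).

Two applications of (S3) now yield $\theta_*\in(0,1]$ such that

$$|E|=O(\|c\|^{2+\theta_*})\ \text{ on }G,\qquad\operatorname{dist}((x,\lambda),G)=O(r^{\theta_*})\ \text{ on }W.$$

The functions $c$ and $E$ are Lipschitz continuous on $W$. Comparing a point of $W$ with a nearest point of $G$, we find that

$$\|e\|=O(\|c\|+r^{\theta_*}),\qquad|E|=O(\|c\|^{2+\theta_*}+r^{\theta_*}).$$

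These give (5.2) and (5.4). They also give (5.3), since $L-f^*=E+\frac12e^Tc$. Finally, if $\lambda=y+Sc/\mu$, then $s\|c\|\le\mu\|y-\lambda^*\|+\mu\|e\|$, and (5.5) follows for small $\mu$. □

We can now prove the main result.

**THEOREM 5.2.** *Suppose that Algorithm A is applied to* (1.1), *that* (AS1) *and* (AS2) *hold, and that either*

(i) (AS3) *holds, or*

(ii) (AS4) *holds and $\theta(\mu)\to0$ as $\mu\to0$.*

*Then step 3 is executed only finitely often. In particular, $\mu^{(k)}$ is bounded away from zero.*

*Proof.* Suppose instead that $\mu^{(k)}\to0$. By Lemma 4.1, every limit point of the trial pairs belongs to $Z$. For large $k$, therefore, all trial pairs lie in $W$, $\mu\le1/\kappa$, and $\theta\le\theta_*$. Also $\varepsilon\le\eta^{1/2}\to0$.

Consider a large $k$ at which step 3 is executed, and use the notation of step 1. All constants below are independent of $k$. Each of the $4m$ trial pairs has $\|c\|>\eta$, and hence

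$$r^{\theta_*}\le\eta^3\le\varepsilon^\theta\|c\|^2.\tag{5.11}$$

The terms in $r$ may thus be absorbed in (5.2), (5.3), and (5.5). For these pairs we obtain

$$\operatorname{dist}(\lambda,M(x,\lambda))=O(\|c\|),\qquad L(x,\lambda)-f^*=O(\|c\|^2),\qquad\|c\|=O(\mu\operatorname{dist}(\tilde y,\Lambda)).\tag{5.12}$$

Since $\nu\mu^{-\gamma}\to\infty$, we have $\tilde y=y$ for large $k$ whenever $y$ lies in a fixed bounded set.

By (AS2), $y_1$ is bounded, so (5.12) gives $\|c_1\|=O(\mu)$. If step 3 had been executed at iteration $k-1$, we would have $\|c_1\|>\eta=\mu^\alpha$, which is impossible for large $k$. Step 2 was therefore executed, and $\eta^{(k-1)}=\varepsilon$. Applying (5.2) to the pair accepted at that iteration gives

$$\operatorname{dist}(y_1,\Lambda)\le\kappa(\varepsilon+\varepsilon^3).\tag{5.13}$$

*The fitted equations are nearly consistent.* Let $q_j$ be the minimum value of $Q_j$. We show by induction that

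$$q_j=O(1),\qquad\|y_{j+1}-y_1\|=O(\varepsilon),\qquad 0\le j\le2m.\tag{5.14}$$

This is trivial for $j=0$, where the sum in (3.4) is empty. Suppose that $\|y_i-y_1\|=O(\varepsilon)$ for $i\le j$. For these $i$, relations (3.2), (5.12), and (5.13) give in turn

$$\begin{gathered}\|c_i\|=O(\mu\varepsilon),\qquad\|\lambda_i-y_i\|=O(\|c_i\|/\mu)=O(\varepsilon),\\ \|c_i'\|=O(\mu\operatorname{dist}(\lambda_i,\Lambda))=O(\mu\|c_i\|),\qquad\|\lambda_i'-\lambda_i\|=O(\|c_i\|).\end{gathered}\tag{5.15}$$

Hence $y_1$ lies within $O(\varepsilon)$ of each of the polyhedra $M(x_i,\lambda_i)$ and $M(x_i',\lambda_i')$, $i\le j$.

These polyhedra have a common point when $k$ is large. To see this, note that the family in Lemma 5.1 has finitely many subfamilies. For a subfamily with empty intersection, the largest distance to one of its members is a positive continuous function. It is therefore bounded away from zero on a compact set containing all the $\lambda^{(k)}$.

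Hoffman's lemma now provides a common point $y^*$ with $\|y^*-y_1\|=O(\varepsilon)$. From (3.3),

$$\tfrac12(a_i^Ty^*-b_i)=\big[f(x_i)+\tfrac12(\lambda_i+y^*)^Tc_i-f^*\big]-\big[f(x_i')+\tfrac12(\lambda_i'+y^*)^Tc_i'-f^*\big].$$

By (5.4), (5.11), (5.15), and $\theta\le\theta_*$, both brackets are $O(\varepsilon^\theta\|c_i\|^2)$. Thus $q_j\le Q_j(y^*)=O(1)$. Since $\|y_{j+1}-y_1\|^2\le\varepsilon^2q_j$, the induction is complete. It has a fixed number of stages, so the constants remain independent of $k$.

*Each new equation is badly violated by the current estimate.* Rearranging (3.3) gives

$$b_j-a_j^Ty_j=2\big(L(x_j',\lambda_j')-L(x_j,\lambda_j)\big)+c_j^T(\lambda_j-y_j)-c_j'^T(\lambda_j'-y_j).$$

The middle term equals $c_j^TSc_j/\mu$. The other two are $O(\|c_j\|^2)$ by (5.12) and (5.15). For large $k$, therefore,

$$\rho_j:=\frac{b_j-a_j^Ty_j}{\varepsilon^\theta\|c_j\|^2}\ge\frac{s}{2\mu\varepsilon^\theta}.\tag{5.16}$$

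*These two properties cannot persist for $2m$ stages.* Put

$$u_i=\frac{a_i}{\varepsilon^\theta\|c_i\|^2},\qquad V_j=\varepsilon^{-2}I+\sum_{i=1}^ju_iu_i^T.$$

Then $Q_j(y_j+h)=q_{j-1}+h^TV_{j-1}h+(u_j^Th-\rho_j)^2$. Minimizing over $h$, we obtain

$$q_j=q_{j-1}+\frac{\rho_j^2}{1+u_j^TV_{j-1}^{-1}u_j}=q_{j-1}+\rho_j^2\,\frac{\det V_{j-1}}{\det V_j}.$$

By (5.14) and (5.16), there is a constant $C$ such that $\det V_j/\det V_{j-1}\ge(C\mu\varepsilon^\theta)^{-2}$ for each $j$. Multiplying these inequalities gives

$$\det(\varepsilon^2V_{2m})\ge(C\mu)^{-4m}\varepsilon^{-4m\theta}.\tag{5.17}$$

On the other hand, $\|a_i\|\le2\|c_i\|$ by (5.15), and $\|c_i\|>\eta=\varepsilon^{1+\theta}$. Hence $\varepsilon\|u_i\|\le2\varepsilon^{-2\theta}$, and every eigenvalue of $\varepsilon^2V_{2m}$ is at most $1+8m\varepsilon^{-4\theta}$. It follows that

$$\det(\varepsilon^2V_{2m})\le(9m)^m\varepsilon^{-4m\theta}.\tag{5.18}$$

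Together, (5.17) and (5.18) give $(C\mu^{(k)})^{-4}\le9m$ at every sufficiently late execution of step 3. This contradicts $\mu^{(k)}\to0$. □

The rate of convergence can now be read from the tolerances.

**THEOREM 5.3.** *Under the assumptions of Theorem* 5.2, *let $\theta$ be the final value of $\theta(\mu^{(k)})$. There is a $\rho\in(0,1)$ such that*

$$\|c(x^{(k)})\|+r(x^{(k)},\lambda^{(k+1)})+\operatorname{dist}(\lambda^{(k+1)},\Lambda)=O\big(\rho^{(1+\theta)^k}\big).\tag{5.19}$$

*The same bound holds for $\|x^{(k)}-x^*\|$ under* (AS3), *and for the distance from $x^{(k)}$ to the set of Kuhn–Tucker points under* (AS4). *Thus these quantities have R-order at least $1+\theta$ per outer iteration, and at least $(1+\theta)^{1/(4m)}$ per subproblem.*

*Proof.* By Theorem 5.2, there is a $k_0$ such that step 2 is executed for all $k\ge k_0$. The first two terms of (5.19) are then each at most

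$$\eta^{(k)}=(\eta^{(k_0)})^{(1+\theta)^{k-k_0}}.$$

In particular, the accepted pairs approach $Z$. The remaining quantities are bounded by a constant times a fixed positive power of $\eta^{(k)}$. For the multipliers this follows from (5.2). For $x^{(k)}$ it follows from (5.6) under (AS3), and under (AS4) from (S3), applied to $\|c\|+r$ and the distance to its zero set in $W$. Taking a fixed power only changes $\rho$. Finally, each outer iteration involves at most $4m$ subproblems. □

We close the section with a version whose only hypothesis on the iterates is that the trial points stay near a solution.

**COROLLARY 5.4.** *Suppose that* (AS1) *holds. Let $x^*$ be a Kuhn–Tucker point that satisfies* (4.1), *has only noncritical multipliers, and near which the second derivatives are Lipschitz continuous. There is a neighbourhood $U$ of $x^*$ with the following property. If $\theta\equiv1$ and all but finitely many trial points lie in $U$, then $\mu^{(k)}$ is bounded away from zero and $x^{(k)}\to x^*$ R-quadratically.*

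*Proof.* A compactness argument shows that (4.1) holds at all points of $B$ near $x^*$. By Lemmas 4.1(iii) and 2.1, $x^*$ is an isolated Kuhn–Tucker point. Choose a compact neighbourhood $U$ in $B$ on which (4.1) holds and which contains no other Kuhn–Tucker point. Lemma 4.1 then gives (AS2), and (AS3) follows. Theorems 5.2 and 5.3 now apply. □

The limit point in CGT's Theorem 5.3 satisfies the hypotheses of the corollary. Their assumption (AS5) is that

$$\begin{pmatrix}H_L(x^*,\lambda^*)_{[J,J]}&(A(x^*)_{[J]})^T\\A(x^*)_{[J]}&0\end{pmatrix}\tag{5.20}$$

is nonsingular whenever $J$ consists of the indices with $x_i^*>0$ and any subset of those with $x_i^*=z_i^*=0$. The smallest such $J$ gives (4.1) and the uniqueness of $\lambda^*$. Given a solution of (2.4), choose the subset on which $v_i>0$. Then $v$ vanishes outside $J$ and $(v_J,\zeta)$ is a null vector of (5.20), so $v=0$.

## 6. Examples and a converse

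First-order updates alone cannot give the rate of Theorem 5.3. For $f(x)=\frac12x^2$, $c(x)=x-1$, and $S=1$, an exact iteration near the solution multiplies the error in $\lambda$ by $\mu/(1+\mu)$.

The next example shows the obstacle faced by Newton and secant updates. Let $\xi=(x_1,x_2)$ and $w=(x_3-1,x_4-1)$, and take

$$f(x)=\tfrac12(\xi_1^2+\xi_2^2)+2\xi_1\xi_2-w^T\xi,\qquad c(x)=w.\tag{6.1}$$

The solution is $\xi=w=0$, with $\lambda^*=0$, and all the matrices (5.20) are nonsingular. Let $S=I$ and $\mu<1$, and let $\lambda$ be small. Minimizing $\Phi$ over $w$ gives $w=\mu(\xi-\lambda)$. The remaining quadratic in $\xi$ is indefinite but coercive on the nonnegative quadrant, so its minimum is attained on an axis. Hence

$$\min_{x\in B}\Phi(x,\lambda,I,\mu)=-\frac\mu2\|\lambda\|^2-\frac{\mu^2}{2(1-\mu)}\max(0,-\lambda_1,-\lambda_2)^2.$$

This function is not differentiable on the ray $\lambda_1=\lambda_2<0$, however small $\mu$ may be. Nevertheless, (1.3) is exact at every nearby pair with $r=0$.

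For a problem covered by (AS4) but not by (AS3), take

$$f(x)=(x_1^2+x_2^2-x_3)^4+\tfrac12x_3^2,\qquad c(x)=x_3-1.\tag{6.2}$$

The minimizers form a quarter circle, along which $H_L$ vanishes on the null space of $A$. Near this set, $r=0$ forces $x_1^2+x_2^2=x_3$ and $\lambda=-x_3$. Thus (5.1) holds with $\lambda^*=-1$ and $\kappa_0=1$.

We now show that, at a regular isolated minimizer, (5.1) is already needed for the conclusion of CGT's Theorem 5.3. We use their Algorithm 1 with $S=I$, a small initial penalty parameter, and

$$\omega_0=\eta_0=1,\qquad\alpha_\eta=\beta_\eta=\tfrac12,\qquad\alpha_\omega=\beta_\omega=\beta\in(\tfrac12,1).$$

These values are admissible in that theorem. The $j$th iteration with a given $\mu$ then finds $x$ satisfying (3.1) for the current multiplier, with $\omega=\mu^{j\beta}$. If $\|c(x)\|\le\mu^{j/2}$, the first-order update is made. Otherwise the multiplier is kept and $\mu$ is reduced by a fixed factor.

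**PROPOSITION 6.1.** *Let $f$ and $c$ be twice continuously differentiable and semialgebraic or analytic. Let $x^*$ be a strict local minimizer and an isolated Kuhn–Tucker point, with multiplier $\lambda^*$. Suppose that the columns of $A(x^*)$ corresponding to positive variables have rank $m$. If there is no $\kappa_0$ for which* (5.1) *holds at all pairs near $(x^*,\lambda^*)$ with $r=0$, then for some $\beta$ the algorithm just described has a run with $x^{(k)}\to x^*$ and $\mu^{(k)}\to0$.*

*Proof.* For $x\in B$ near $x^*$ and small $u$, the inverse function theorem, applied to $m$ of the positive variables, gives a point $T(x,u)\in B$ with

$$c(T(x,u))=u,\qquad\|T(x,u)-x\|=O(\|u-c(x)\|).$$

Apply (S1) at $(x^*,\lambda^*,0)$ to the set of nearby triples $(x,\lambda,\delta)$ with $x\in B$, $r=0$, and $\|c(x)\|<\delta\|\lambda-\lambda^*\|$. By (S2), the resulting curve can be parametrized by $t=\|\lambda(t)-\lambda^*\|$, and $\|c(x(t))\|\le t^{1+2\sigma}$ for some $\sigma\in(0,1)$ and all small $t$. The feasible point $\hat x(t)=T(x(t),0)$ then satisfies $r(\hat x(t),\lambda(t))\le t^{1+\sigma}$ for small $t$.

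Choose $\beta\in(\frac12,\frac12(1+\sigma))$ and an integer $N$ with $(1+\sigma)(N/2-1)>N\beta$. Let $U$ be the intersection of $B$ with a closed ball about $x^*$, so small that $x^*$ is the only Kuhn–Tucker point and the only constrained minimizer in $U$. Start from $\lambda^{(0)}=\lambda^*$ and a sufficiently small $\mu$. For each value of $\mu$, put $t=\mu^{N/2-1}$ and proceed as follows.

At the first iteration, take $x=T(\hat x(t),\mu(\lambda(t)-\lambda))$, where $\lambda$ is the current multiplier. The first-order estimate is $\lambda(t)$, the residual $r$ is at most $t^{1+\sigma}+O(\mu)\le\mu^\beta$, and $\|c(x)\|=O(\mu)$. The estimate is therefore accepted. At iterations $2,\dots,N$, take $x=\hat x(t)$. This passes both tests and leaves the multiplier unchanged.

Thereafter, take a minimizer of $\Phi$ over $U$. Such minimizers tend to $x^*$ as $\mu\to0$, uniformly for bounded multipliers, and so satisfy (3.1) with zero residual. For as long as they are accepted, the multiplier moves a total distance of at most

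$$\sum_{j>N}\mu^{j/2-1}\le t/2.$$

If they were all accepted, we would obtain a Kuhn–Tucker pair with $x\in U$ and $\|\lambda-\lambda^*\|\ge t/2$. This is impossible, because the multiplier for $x^*$ is unique. Hence $\mu$ is eventually reduced, with the multiplier within $3t/2$ of $\lambda^*$, and the construction can be repeated. All the chosen points tend to $x^*$ as $\mu\to0$. □

## 7. Further comments

The results of § 5 extend to general bounds $l\le x\le u$ with $l<u$, when $P(x,v)=x-P[x-v]$ is defined by the corresponding projection. Under (AS3), at most one bound on each variable is relevant near $x^*$, and translations and changes of sign reduce the local estimates to those above. Under (AS4), the proofs of Lemma 5.1 and Theorems 5.2 and 5.3 use only that $B$ is closed, convex, and semialgebraic. That case therefore also applies to second-order and semidefinite cones.

Some hypothesis linking the limit points is to be expected, since the example in § 6 of CGT drives $\mu$ to zero by alternating between two points with different multipliers. Assumption (AS4) admits many limit points, but requires that they share a multiplier and an objective value.

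Our results are asymptotic and assume exact arithmetic. Each minimization of (3.4) costs $O(m^2)$ operations by rank-one updating, but the guaranteed order per subproblem approaches one as $m$ grows. Under (AS4) it also depends on the final value of $\theta$. The inner tolerances are tighter than those of CGT, and the differences in (3.3) are subject to cancellation. We have made no numerical tests and do not claim an advantage over first-order updates at moderate accuracy.
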